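# One Witness per Policy: A Short Proof of the Guarantees for Non-dominated Policy Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Deng, Sun, Liang and Huang (2024) defend a reinforcement learning agent against state perturbations by discovering policies one at a time and then selecting among them online. Their main theorem says that discovery reaches any positive optimality gap, that the resulting class admits low regret, and that it has minimum size if every step has a unique solution. We give a short proof. One use of the minimax theorem attaches to each new policy an attacker against which it is optimal and all earlier policies are not. Termination and minimality then follow by counting. The proof gives slightly more: the gap reaches exactly zero under any tie-breaking, and uniqueness is needed only up to equality of values. We also identify a misprint in the original bandit update and the initialization that the theorem requires.

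## 1 Introduction

A policy trained against the strongest attacker can be needlessly cautious against a weak one. The PROTECTED framework of Liu et al. (2024) therefore trains a finite class of policies and runs a bandit algorithm over it at test time. Its guarantees are collected in the first theorem of their §4.2, which we call the main theorem.

Most of the original proof concerns minimality. It decomposes every policy into a mixture of deterministic policies and shows that the discovery objective has deterministic solutions. It then shows that no discovered policy is dominated by a mixture of the other deterministic policies. Finally, it decomposes a smallest optimal class and derives a contradiction from a threshold on the mixture weights. Convergence is proved separately, using a grid. This raises a question:

*Can the discovered policies be compared with a smallest optimal class directly, without decomposing either?*

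They can. An optimal class contains a best response to every attacker, and hence a solution of every discovery step. If solutions are unique, it contains the discovered policies themselves. Our contributions are as follows.

▷ **(1) A shorter proof.** Convergence and minimality both come from one observation (Proposition 1). We need no decomposition of policies, domination lemma, weight threshold or grid. The only outside result used is the minimax theorem for matrices, which the original proof also uses.

▷ **(2) A slightly stronger statement.** Theorem 2 allows $\delta=0$ without any uniqueness assumption, and it proves minimality under a weaker form of uniqueness.

▷ **(3) Two clarifications.** The first policy must be chosen as in Appendix C of Liu et al. The bandit update must be the loss-based EXP3 that they cite, rather than the reward-based formula that they display. Appendix B shows that the corresponding claims are false otherwise.

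## 2 Related works

**Non-dominated policy discovery.** The model, algorithm and theorem are due to Liu et al. (2024), and we know of no other proof. Their lemma on deterministic solutions already exchanges the minimum and maximum, and replaces a solution by a deterministic best response to the same attacker. Our shortcut is to take the replacement from a smallest optimal class instead. We keep their averaging argument for passing from the gap to regret.

**Witnesses and linear support.** The closest earlier idea is Lark's pruning algorithm for POMDPs (White, 1991; Littman et al., 1996; Cassandra et al., 1997). It finds a *witness* belief at which the current vectors are suboptimal and adds a vector that is best there. With lexicographic tie-breaking, it extracts the minimum representation from a finite list. We borrow this viewpoint and the word "witness". Linear support methods (Cheng, 1988; Alegre et al., 2023) also add best responses, and prove termination through the corners of a polyhedron. Our proof needs neither a description of minimum representations nor corners.

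**Best responses and portfolios.** Other methods that grow a policy set by best responses include those of McMahan et al. (2003) and Zahavy et al. (2021). Engelen et al. (2026) study the complexity of an analogous gap in robust MDPs. Lemma 3 is the familiar indifference principle (Nash, 1951), applied one history at a time. Lemma 4 is the textbook EXP3 bound (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Liu et al. quote that bound, and we include its proof for completeness.

## 3 Preliminaries

**MDP and attacker model.** We use the tabular model of Liu et al., with finite state and action sets $\mathcal S,\mathcal A$, horizon $H$, and rewards in $[0,1]$. A deterministic attacker specifies, for each step, a map from the true state $s_h$ to an admissible observation $\hat s_h\in\mathcal S$. These attackers form a finite set $\mathcal V^{\rm det}$. An attacker $\nu\in\mathcal V=\Delta(\mathcal V^{\rm det})$ draws one of them at the start of the episode.

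**Policy and value function.** A policy $\pi\in\Pi$ assigns a distribution $\pi(\cdot\mid\tau)$ on $\mathcal A$ to each of the finitely many histories $\tau=(\hat s_1,a_1,\dots,\hat s_h)$. Its expected total reward against $\nu$ is $J(\pi,\nu)\in[0,H]$. The function $J$ is continuous on the compact set $\Pi\times\mathcal V$ and affine in $\nu$. It is also affine in each single distribution $\pi(\cdot\mid\tau)$, because a trajectory passes through $\tau$ at most once.

A *best response* to $\nu$ is a maximizer of $J(\cdot,\nu)$ over $\Pi$. Two policies are *equivalent* if they have the same value against every attacker. The *support* of $\pi$ is $\{(\tau,a):\pi(a\mid\tau)>0\}$.

**Gap and regret.** For a nonempty class $\tilde\Pi\subseteq\Pi$, let

$$
\operatorname{Gap}(\tilde\Pi,\Pi)=\max_{\nu\in\mathcal V}\Big(\max_{\pi\in\Pi}J(\pi,\nu)-\max_{\pi\in\tilde\Pi}J(\pi,\nu)\Big).
$$

A finite class has gap zero exactly when it contains a best response to every attacker. Let $K^\star$ be the least size of a class with gap zero.

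At test time the victim plays $\pi_1,\dots,\pi_T$ against an arbitrary fixed sequence $\nu_1,\dots,\nu_T\in\mathcal V$, and

$$
\operatorname{Regret}(T)=\max_{\pi\in\Pi}\sum_{t=1}^T\big(J(\pi,\nu_t)-J(\pi_t,\nu_t)\big).
$$

**Minimax theorem** (von Neumann, 1928). Every real matrix $M$ satisfies $\min_p\max_q p^\top Mq=\max_q\min_p p^\top Mq$, where $p$ and $q$ range over probability vectors.

## 4 The guarantees of PROTECTED

### 4.1 Online adaptation

Given a finite class $\tilde\Pi$ and a rate $\eta>0$, EXP3 draws $\pi_t\sim\omega_t\in\Delta(\tilde\Pi)$ and observes the total reward $R_t$. The weights are given by

$$
\omega_t(\pi)\propto\exp\Big(-\eta\sum_{s<t}\hat\ell_s(\pi)\Big),\qquad
\hat\ell_t(\pi)=\frac{\ell_t\,\mathbf 1\{\pi=\pi_t\}}{\omega_t(\pi)},\qquad
\ell_t=1-\frac{R_t}{H}. \tag{1}
$$

This is the algorithm whose guarantee Liu et al. invoke. Up to rescaling $\eta$, it is their Algorithm 1 with $R_t-H$ in place of $R_t$. The correction is necessary (Appendix B.2).

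### 4.2 Iterative discovery via witnesses

Iteration $k$ chooses $\pi^k\in\arg\max_{\pi\in\Pi}g_k(\pi)$ and sets $\tilde\Pi^k=\{\pi^1,\dots,\pi^k\}$. As in Appendix C of Liu et al., the first objective is $g_1(\pi)=\max_{\nu\in\mathcal V} J(\pi,\nu)$. For $k\ge2$,

$$
g_k(\pi)=\min_{\omega\in\Delta(\tilde\Pi^{k-1})}\ \max_{\nu\in\mathcal V}\Big(J(\pi,\nu)-\mathbb E_{\pi'\sim\omega}J(\pi',\nu)\Big),\qquad f_k=g_k(\pi^k). \tag{2}
$$

As in their Algorithm 2, $f_1=\infty$. Let $K^{\rm fin}$ be the first $k$ with $f_k=0$, or $\infty$ if there is none.

**Proposition 1 (Witnesses).** *There are attackers $\nu^1,\nu^2,\dots$ such that:*

1. *$\pi^k$ is a best response to $\nu^k$, and every best response to $\nu^k$ solves iteration $k$;*
2. *if $j<k<K^{\rm fin}$, then $\pi^j$ is not a best response to $\nu^k$.*

*Moreover, $f_k=\operatorname{Gap}(\tilde\Pi^{k-1},\Pi)$ for every $k\ge2$.*

By item 2 and the indifference principle, no support repeats before termination. By item 1, a class with gap zero contains a solution of every iteration. These two facts give the main theorem.

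**Theorem 2.** *The following hold however ties are broken.*

*(a) $K^{\rm fin}<\infty$. In particular, for every $\delta\ge0$ there is a $K$ with $f_K\le\delta$.*

*(b) If $f_K\le\delta$, then $\operatorname{Gap}(\tilde\Pi^K,\Pi)\le\delta$, and EXP3 on $\tilde\Pi^K$ with $\eta=\sqrt{2\log K/(KT)}$ satisfies*

$$
\frac{\mathbb E[\operatorname{Regret}(T)]}{T}\le H\sqrt{\frac{2K\log K}{T}}+\delta\le 2H\sqrt{\frac{K\log K}{T}}+\delta .
$$

*(c) Suppose that at each iteration $k<K^{\rm fin}$ the solution is unique, or merely unique up to equivalence. Then $K^{\rm fin}=K^\star+1$.*

**Implications.** Parts (a) and (b) with $\delta>0$ give the first half of the original theorem, and part (c) gives the second half. Part (a) also shows that $K^\star$ is finite, which Liu et al. prove separately. Allowing equivalent solutions in (c) matters, because literal uniqueness always fails when $H\ge2$ and $|\mathcal A|\ge2$ (Appendix B.3). The proofs are in Appendix A.

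## 5 Concluding remarks and limitations

Each discovered policy is the first in the sequence to be optimal against its witness. This accounts for both termination and minimality. Like the original theorem, our result assumes that each iteration is solved exactly, so it does not cover the gradient-based implementation. The regret bound concerns attacker sequences fixed in advance. Counting supports proves termination but gives no efficient bound, and Liu et al. show that $K^\star$ itself can be exponential in $H$.

# Appendix

## A Theoretical analysis

### A.1 Supporting lemmas

**Lemma 3.** *If $\pi$ is a best response to $\nu$, then so is every $\pi'$ with the same support.*

*Proof.* Fix a history $\tau$. Let $q(a)$ be the value against $\nu$ of $\pi$ modified to play $a$ at $\tau$. Each $q(a)$ is at most $J(\pi,\nu)$, and their average under $\pi(\cdot\mid\tau)$ equals $J(\pi,\nu)$. Hence $q(a)=J(\pi,\nu)$ whenever $\pi(a\mid\tau)>0$. Replacing $\pi(\cdot\mid\tau)$ by $\pi'(\cdot\mid\tau)$ therefore preserves both the value and the support. Repeat for each history. ∎

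**Lemma 4 (EXP3).** *Let $n=|\tilde\Pi|\le K$, with $K\ge2$, and let $\eta=\sqrt{2\log K/(KT)}$. For every $\pi\in\tilde\Pi$, the update (1) satisfies*

$$
\mathbb E\sum_{t=1}^T\big(J(\pi,\nu_t)-J(\pi_t,\nu_t)\big)\le H\sqrt{2KT\log K}.
$$

*Proof.* Let $W_t$ be the normalizing sum for $\omega_t$. The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log(1+y)\le y$ give

$$
\log\frac{W_{t+1}}{W_t}=\log\sum_{\pi'\in\tilde\Pi}\omega_t(\pi')e^{-\eta\hat\ell_t(\pi')}\le-\eta\ell_t+\frac{\eta^2}{2\,\omega_t(\pi_t)}.
$$

Sum over $t$, using $W_1=n$ and $\log W_{T+1}\ge-\eta\sum_t\hat\ell_t(\pi)$:

$$
\sum_t\big(\ell_t-\hat\ell_t(\pi)\big)\le\frac{\log n}{\eta}+\frac\eta2\sum_t\frac1{\omega_t(\pi_t)}.
$$

The $t$-th term on the left has expectation $\mathbb E[J(\pi,\nu_t)-J(\pi_t,\nu_t)]/H$. Since $\mathbb E[1/\omega_t(\pi_t)]=n\le K$, the right side has expectation at most $(\log K)/\eta+\eta KT/2=\sqrt{2KT\log K}$. ∎

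### A.2 Proof of Proposition 1

Put $V_0=0$ and $V_k(\nu)=\max_{j\le k}J(\pi^j,\nu)$. Then

$$
g_k(\pi)=\max_{\nu\in\mathcal V}\big(J(\pi,\nu)-V_{k-1}(\nu)\big). \tag{3}
$$

For $k=1$ this is the definition. For $k\ge2$ it is the minimax theorem for the matrix with entries $J(\pi,\nu)-J(\pi^j,\nu)$, indexed by $j<k$ and $\nu\in\mathcal V^{\rm det}$. Maximizing (3) over $\pi$ gives $f_k=\operatorname{Gap}(\tilde\Pi^{k-1},\Pi)\ge0$ for $k\ge2$.

Let $\nu^k$ attain the maximum in (3) for $\pi=\pi^k$. The pair $(\pi^k,\nu^k)$ then maximizes $J(\pi,\nu)-V_{k-1}(\nu)$ over $\Pi\times\mathcal V$. The second term does not involve $\pi$, so $\pi^k$ is a best response to $\nu^k$. Any other best response to $\nu^k$ attains the same joint maximum, and so maximizes $g_k$. This proves item 1.

For $j<k<K^{\rm fin}$, we have

$$
J(\pi^k,\nu^k)-J(\pi^j,\nu^k)\ \ge\ J(\pi^k,\nu^k)-V_{k-1}(\nu^k)\ =\ f_k\ >\ 0, \tag{4}
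$$

which proves item 2. ∎

### A.3 Proof of Theorem 2

**(a)** For $j<k<K^{\rm fin}$, the policy $\pi^k$ is a best response to $\nu^k$ and $\pi^j$ is not. By Lemma 3 their supports differ. There are finitely many supports, so $K^{\rm fin}<\infty$.

**(b)** Since $f_1=\infty$, we have $K\ge2$, and

$$
\operatorname{Gap}(\tilde\Pi^K,\Pi)\le\operatorname{Gap}(\tilde\Pi^{K-1},\Pi)=f_K\le\delta.
$$

Applied to the attacker $\frac1T\sum_t\nu_t\in\mathcal V$, this yields a policy $\tilde\pi\in\tilde\Pi^K$ with

$$
\max_{\pi\in\Pi}\sum_tJ(\pi,\nu_t)\le\sum_tJ(\tilde\pi,\nu_t)+T\delta .
$$

Lemma 4 for $\tilde\pi$ gives the regret bound.

**(c)** The class $\tilde\Pi^{K^{\rm fin}-1}$ has gap zero, so $K^\star\le K^{\rm fin}-1$.

Conversely, let $\Pi^\star$ have gap zero and size $K^\star$. For each $k<K^{\rm fin}$ it contains a best response to $\nu^k$. By item 1 of Proposition 1, this policy solves iteration $k$, so it is equivalent to $\pi^k$. By (4), the policies $\pi^k$ with $k<K^{\rm fin}$ are pairwise inequivalent. Hence $K^\star\ge K^{\rm fin}-1$. ∎

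**Remark.** For $\delta>0$, the packing argument of Liu et al. can replace Lemma 3. If $f_k>\delta$ for all $k$, then by (4) the bounded vectors $(J(\pi^k,\nu))_{\nu\in\mathcal V^{\rm det}}$ are pairwise more than $\delta$ apart in the maximum norm, which is impossible. Neither this argument nor the count in (c) needs $\mathcal A$ to be finite, provided the maxima are attained.

## B Examples and detailed explanations

This appendix explains the conventions in §4. It is not used in the proof.

### B.1 The first policy

Algorithm 2 of Liu et al. leaves $\pi^1$ unspecified, while their Appendix C chooses it as we do. For an arbitrary $\pi^1$, the witnesses still exist for $k\ge2$. Parts (a) and (b) are then unchanged, and the count in (c) gives $K^{\rm fin}\le K^\star+2$.

That bound is attained. Take one state, $H=1$, and two actions with rewards $0$ and $1$. Let $\pi^1$ play the worse action. The better action is the unique solution of every later iteration, with $f_2=1$ and $f_3=0$. Thus $K^{\rm fin}=3$ and $K^\star=1$.

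### B.2 The bandit update

The formula displayed in Algorithm 1 of Liu et al. is

$$
\omega_t(\pi)\propto\exp\Big(\eta\sum_{s<t}\frac{R_s\mathbf 1\{\pi=\pi_s\}}{\omega_s(\pi)}\Big).
$$

We show that no choice of $\eta\ge0$ gives the claimed regret bound at the iteration where discovery stops.

We use the one-step instance from their lower bound on class size. It has $\mathcal S=\mathcal A=\{0,1\}$, a uniform initial state, and reward $\mathbf 1\{a=s\}$. Let $\nu^+$ report the true state and $\nu^-$ the opposite state. Let $\pi^+$ play the observation and $\pi^-$ its opposite.

Every policy has values $x$ and $1-x$ against $\nu^+$ and $\nu^-$, for some $x\in[0,1]$, and value $1/2$ against the two constant attackers. The policies $\pi^+$ and $\pi^-$ have $x=1$ and $x=0$. So $\pi^+,\pi^-,\pi^+$ is a valid run of discovery, with $f_2=1$ and $f_3=0$.

Run the displayed update on $\{\pi^+,\pi^-\}$ for $T=m^3$ episodes, where $m$ is a large multiple of $3$. Put $L_t=\log(\omega_t(\pi^+)/\omega_t(\pi^-))$, so $L_1=0$. As long as the attacker has played only $\nu^+$, drawing $\pi^-$ leaves $L_t$ unchanged, and drawing $\pi^+$ raises it by an amount in $[\eta,2\eta]$.

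- **If $\eta\le m^{-2}$,** the attacker always plays $\nu^+$. Then $L_t\le2$ for $t\le m^2$, so the expected regret is at least $m^2/(1+e^2)$.
- **If $\eta>m^{-2}$,** the attacker plays $\nu^+$ for $T/3$ episodes and then $\nu^-$. In the first phase, each draw is $\pi^+$ with conditional probability at least $1/2$. With probability $1-o(1)$ there are at least $T/9$ such draws, so the phase ends with $L_t\ge m/9$. From then on $L_t$ stays fixed until $\pi^-$ is drawn, which happens with probability at most $Te^{-m/9}=o(1)$. The victim earns at most $T/3+o(T)$ in expectation, while $\pi^-$ earns $2T/3$.

In both cases the expected regret is $\Omega(T^{2/3})$, uniformly in $\eta$. For $K=3$, $\delta=1/T$ and large $T$, this exceeds $2\sqrt{KT\log K}+\delta T$.

### B.3 Uniqueness

Suppose $H\ge2$ and $|\mathcal A|\ge2$. If $\pi^k$ randomizes at some history, Lemma 3 gives other best responses to $\nu^k$. If $\pi^k$ is deterministic, we get another by changing it at a history $(\hat s_1,a_1,\hat s_2)$ with $\pi^k(a_1\mid\hat s_1)=0$. By Proposition 1, all of these solve iteration $k$. Solutions are therefore never literally unique in such models, which is why Theorem 2(c) allows equivalent ones.
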